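# Below Two Thirds: The Sharp Regularization Threshold for Cubic Newton Steps on an Identified Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Tao take cubic-regularized Newton steps on a subspace that is identified after finitely many iterations. They require the regularization parameter σ to exceed 2/3 of the Lipschitz modulus M of the restricted Hessian. We determine how small a constant σ can be when every step is taken in full and M is measured along the steps. The factor 2/3 is sharp for arbitrary subspaces, and it becomes 7/12 if each subspace contains the previous step. On a fixed or growing subspace, which includes the classical Nesterov–Polyak method, the sharp factor is the root θ⋆ = 0.58059… of

$$\theta+(1-\theta)\frac{I_1(1-\theta)}{I_0(1-\theta)}=\frac23,$$

where $I_0,I_1$ are modified Bessel functions. Above θ⋆ the objective need not decrease, yet the $\mathcal O(\varepsilon^{-3/2})$ complexity and convergence under the Kurdyka–Łojasiewicz (KL) property both hold. Below θ⋆ the method can cycle. If M is a global Lipschitz constant, the threshold lies between 0.578 and θ⋆.

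**Keywords:** Subspace cubic regularized Newton · Identification · Nonmonotone convergence · Periodic orbits

**Mathematics Subject Classification:** 90C26 · 65K05 · 90C30

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable and possibly nonconvex. We study the iteration

$$x^{k+1}=x^k+d^k,\qquad d^k\in\operatorname*{arg\,min}_{d\in V_k}\Big\{\langle g^k,d\rangle+\tfrac12\langle (H^k+\eta I)d,d\rangle+\tfrac\sigma6\|d\|^3\Big\}.\tag{1}$$

Here $\sigma>0$ and $\eta\ge0$ are constants and $V_k$ is a linear subspace. The quantities $g^k=\nabla_{V_k}f(x^k)$ and $H^k=\nabla^2_{V_k}f(x^k)$ are the gradient and Hessian of the restriction of $f$ to $x^k+V_k$. There is no line search or acceptance test.

**Assumption 1.**

(i) For all $k$ and all $t,t'\in[0,1]$,
$$\|\nabla^2_{V_k}f(x^k+td^k)-\nabla^2_{V_k}f(x^k+t'd^k)\|\le M|t-t'|\,\|d^k\|.$$

(ii) $\underline f:=\inf f>-\infty$.

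Part (i) holds whenever $\nabla^2f$ is globally $M$-Lipschitz. Lipschitz continuity along the path of iterates suffices for the usual descent analysis, and it is also used in the worst-case examples of [5].

### 1.1 Related works

The estimates of Nesterov and Polyak [3] give

$$f(x^{k+1})\le f(x^k)-\Big(\frac\sigma4-\frac M6\Big)\|d^k\|^3.\tag{2}$$

Thus $\sigma>2M/3$ yields descent and the $\mathcal O(\varepsilon^{-3/2})$ complexity. The KL analysis in [6] also rests on descent. Adaptive methods [4, 7] may try smaller parameters, but they test each step before accepting it. Tight one-step estimates for univariate functions are studied in [8].

Xia and Tao [1] alternate proximal-gradient steps with cubic steps on a coordinate subspace selected by thresholding, and they prove that this subspace is eventually constant. Their method and its inexact successor [2] impose $\sigma_k\ge2(M(x^k)+c)/3$ both before and after identification. There $M(x^k)$ bounds a pointwise modulus, $c>0$, and a line search safeguards the step. We know of no earlier global guarantee for (1) on nonconvex functions when $\sigma<2M/3$.

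Three ideas below have precedents. Using the optimal value of a model as a merit function is the principle of the forward–backward envelope [9]. Treating varying Markov kernels through a Poisson equation is standard in stochastic approximation [10]. Symmetric periodic orbits were used as counterexamples for the heavy-ball method in [11].

### 1.2 Motivation and contributions

For gradient descent on a function with $L$-Lipschitz gradient, the guarantees of descent and of convergence both end at the stepsize $2/L$. A cubic step can behave differently. It increases $f$ only by running into growing curvature, and the next model sees that curvature if the subspace still contains the direction just used. This suggests the following question.

***Is the factor 2/3 still needed once the subspace has been identified, and if not, what replaces it?***

The table gives the answer. Above each threshold, $\sum_k\|d^k\|^3<\infty$ for every run satisfying Assumption 1. Below it, there are nonconstant periodic runs in which every subproblem has a unique solution.

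| Subspaces | Sharp threshold for $\sigma/M$ |
|---|---|
| arbitrary | $2/3$ |
| $d^k\in V_{k+1}$ | $7/12=0.58333\ldots$ |
| $V_k\subseteq V_{k+1}$, in particular $V_k\equiv V$ | $\theta_\star=0.58059\ldots$ |

Our contributions are the following.

- We prove the last row (Theorems 1 and 2). Above $\theta_\star$ we obtain the $\mathcal O(\varepsilon^{-3/2})$ complexity and convergence of the whole sequence under the KL property. Summability persists when short gradient steps are interleaved.
- For a globally $M$-Lipschitz Hessian, we give an explicit 4-cycle in $\mathbb R^3$ whenever $\sigma\le0.578M$ (Theorem 3). This locates the threshold under the classical hypothesis to within half a percent.
- We prove the first two rows, which remain sharp for globally Lipschitz Hessians (Theorem 4).

**Organization.** Section 2 collects the tools and Section 3 defines the merit functions. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 treats subspaces that keep changing, and Section 7 concludes.

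## 2 Preliminary

We write $r_k=\|d^k\|$ and $f_k=f(x^k)$.

**Proposition 1** ([3], [4, Theorem 3.1]). *A vector $d\in V_k$ solves the subproblem in (1) if and only if the operator $B=H^k+(\eta+\frac\sigma2\|d\|)I$ on $V_k$ satisfies $g^k+Bd=0$ and $B\succeq0$. If $B\succ0$, the solution is unique.*

**Proposition 2** (Whitney; [12, Chapter VI, Theorem 4]). *Let $\Gamma\subset\mathbb R^n$ be compact, and let $f,g,H$ be scalar-, vector- and symmetric-matrix-valued maps on $\Gamma$. Suppose that for all $x,y\in\Gamma$, with $v=y-x$,*
$$\|H(y)-H(x)\|\le C\|v\|,\qquad \|g(y)-g(x)-H(x)v\|\le C\|v\|^2,$$
$$|f(y)-f(x)-\langle g(x),v\rangle-\tfrac12\langle H(x)v,v\rangle|\le C\|v\|^3.$$
*Then $f,g,H$ are the value, gradient and Hessian on $\Gamma$ of a bounded $C^2$ function on $\mathbb R^n$.*

We use the KL property in its uniform form [13, Lemma 6]. Suppose a $C^1$ KL function $f$ equals $f_\infty$ on a compact set $\Omega$. Then there is a continuous concave $\phi$, with $\phi(0)=0$ and $\phi'>0$, such that $\phi'(f(x)-f_\infty)\|\nabla f(x)\|\ge1$ whenever $x$ is near $\Omega$ and $f(x)-f_\infty$ is positive and small.

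For $\theta\in(0,1)$ put

$$\beta=\frac\theta2,\quad a=\frac12-\beta,\quad c=\frac16-\frac\beta2,\quad p_j=\frac{a^{2j}}{(j!)^2I_0(2a)},\quad \bar s=\sum_{j\ge0}\frac{p_j}{j+1}.$$

The power series of $I_0$ and $I_1$ show that $\sum_jp_j=1$ and, with $R=I_1/I_0$,

$$p_{j+1}=\frac{a^2p_j}{(j+1)^2},\qquad 1-p_0\le a^2,\qquad \sum_jjp_j=a^2\bar s=aR(2a).\tag{3}$$

Define

$$\delta(\theta)=\frac{a^2\bar s}2-c=\frac14\Big(\theta+(1-\theta)R(1-\theta)-\frac23\Big).$$

Since $(tR(t))'=t(1-R(t)^2)<1$ on $(0,1)$, the function $\delta$ is strictly increasing. Direct evaluation gives $\delta(0.58)<0<\delta(0.6)<0.003$. The unique zero of $\delta$ is $\theta_\star$.

## 3 A Framework of Merit Functions

Dividing $f,\sigma,\eta$ by $M$ does not change the iterates, and enlarging $M$ preserves Assumption 1. In this section and in the proofs of Section 4 we therefore take $M=1$ and $\sigma=\theta\in[0.58,0.6]$. Then

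$$0.29\le\beta\le0.3,\qquad a\le0.21,\qquad a^2\le0.0441,\qquad c\le0.023.$$

Let $q_y(u)=f(y)+\langle\nabla f(y),u\rangle+\frac12\langle\nabla^2f(y)u,u\rangle$ and $B_k=H^k+(\eta+\beta r_k)I$. By Proposition 1, $B_k\succeq0$, and for $u\in V_k$,

$$\psi_k(u):=q_{x^k}(u)+\tfrac12(\eta+\beta r_k)\|u\|^2=E_k+\tfrac12\langle B_k(u-d^k),u-d^k\rangle,$$

where $E_k=f_k-\frac12\langle B_kd^k,d^k\rangle$. For $\tau\ge0$ define

$$W_k(\tau)=\min_{u\in V_k}\Big\{\psi_k(u)+\frac\tau2\|u\|^2\Big\}.$$

Then $E_k=W_k(0)\le W_k(\tau)\le f_k$, and for $\tau>0$,

$$W_k(\tau)=E_k+\frac\tau2r_k^2-\frac{\tau^2}2\langle(B_k+\tau I)^{-1}d^k,d^k\rangle.\tag{4}$$

If all steps had the same length $r$, the average $\sum_jp_jW_k(jr)$ would be a Lyapunov function. For varying lengths we let a Markov chain generate the weights.

Let $\mathcal I=(0,10/7]$. For $\rho\ge0$ put $l=l(\rho)=1-\beta+\beta\rho\ge0.7$, and define a Markov kernel on $\mathcal I$ by

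$$P_\rho\varphi(s)=(1-a^2s^2)\,\varphi\Big(\frac1l\Big)+a^2s^2\,\varphi\Big(\frac s{ls+\rho}\Big).$$

We write $\mu(\varphi)=\int\varphi\,d\mu$, $(\mu P_\rho)(\varphi)=\mu(P_\rho\varphi)$ and $\mathrm{id}(s)=s$. Let $\pi$ put mass $p_j$ at $1/(j+1)$, so that $\pi(\mathrm{id})=\bar s$. By (3),

$$\pi P_\rho\ \text{ puts mass }p_i\text{ at }\frac1{l+i\rho}\quad(i\ge0).\tag{5}$$

In particular $\pi P_1=\pi$. Our merit functions are averages of

$$w_k(s)=(1-a^2s^2)\,W_k(0)+a^2s^2\,W_k(r_k/s)\in[E_k,f_k].$$

## 4 Convergence Analysis

### 4.1 Descent property

Put $\ell_k=(1-\beta)r_k+\beta r_{k+1}$.

**Lemma 1.** *Under Assumption 1, for $t\in[0,1]$,*
$$f(x^k+td^k)\le E_k+(1-t)^2(f_k-E_k)-\frac{t^2}6(3\beta-t)r_k^3.\tag{6}$$
*For $u\in V_k\cap V_{k+1}$ with $\|u\|\le0.3r_k$,*
$$\psi_{k+1}(u)\le E_k+cr_k^3+ar_k\langle u,d^k\rangle+\tfrac12\langle(B_k+\ell_kI)u,u\rangle-\frac\eta5r_k^2.\tag{7}$$
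*In particular, $f_{k+1}\le E_k+cr_k^3$.*

*Proof.* Taylor's formula gives $f(x^k+td^k)\le q_{x^k}(td^k)+t^3r_k^3/6$. Since $\psi_k(td^k)=E_k+(1-t)^2(f_k-E_k)$, this proves (6).

Let $H(t)=\nabla^2_{V_k}f(x^k+td^k)$ and $v(t)=u+(1-t)d^k$. The function $t\mapsto q_{x^k+td^k}(v(t))$ is Lipschitz. Almost everywhere its derivative is $\frac12\langle H'(t)v(t),v(t)\rangle$, because all other terms cancel. As $\|H'(t)\|\le r_k$, integration gives

$$q_{x^k+d^k}(u)\le q_{x^k}(d^k+u)+\frac{r_k}2\Big(\|u\|^2+\langle u,d^k\rangle+\frac{r_k^2}3\Big).$$

Substitute
$$q_{x^k}(d^k+u)=E_k+\tfrac12\langle B_ku,u\rangle-\tfrac12(\eta+\beta r_k)\|d^k+u\|^2$$
and add $\frac12(\eta+\beta r_{k+1})\|u\|^2$ to both sides. This gives (7) with last term $-\eta\langle u,d^k\rangle-\eta r_k^2/2$, which is at most $-\eta r_k^2/5$. The final claim follows by taking $u=0$. ∎

**Lemma 2.** *If Assumption 1 holds, $V_k\subseteq V_{k+1}$ and $r_k>0$, then, with $\rho_k=r_{k+1}/r_k$,*
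$$w_{k+1}\le P_{\rho_k}\Big[w_k+\Big(c-\frac{a^2}2\,\mathrm{id}\Big)r_k^3\Big]-\frac\eta5r_k^2\qquad\text{on }\mathcal I.$$

*Proof.* Let $\tau\ge0$, $Y=\tau+\ell_k\ge0.7r_k$ and $s'=r_k/Y\in\mathcal I$. The vector $u=-ar_k(B_k+YI)^{-1}d^k$ lies in $V_k$ and has norm at most $0.3r_k$. By (7) and then (4),

$$\begin{aligned}W_{k+1}(\tau)+\frac\eta5r_k^2&\le E_k+cr_k^3-\frac{a^2r_k^2}2\langle(B_k+YI)^{-1}d^k,d^k\rangle\\&=E_k+cr_k^3+a^2s'^2\Big(W_k(Y)-E_k-\frac Y2r_k^2\Big)\\&=w_k(s')+\Big(c-\frac{a^2}2s'\Big)r_k^3.\end{aligned}$$

For $\tau=0$ we have $s'=1/l(\rho_k)$. For $\tau=r_{k+1}/s$ we have $s'=s/(l(\rho_k)s+\rho_k)$. Combining these two cases with weights $1-a^2s^2$ and $a^2s^2$ proves the claim. ∎

The next lemma says that steps of constant length are the worst case.

**Lemma 3.** *Let $r_0,\dots,r_{N-1}>0$ and $r_N\ge0$ be arbitrary, and let $\rho_k=r_{k+1}/r_k$. Define $\mu_N=\pi$ and $\mu_k=\mu_{k+1}P_{\rho_k}$. Then*
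$$\sum_{k<N}r_k^3\big(\mu_k(\mathrm{id})-\bar s\big)\ge-\frac{r_N^3}3.$$

*Proof.* By continuity we may assume $r_N>0$. Put

$$\nu_k=\mu_k-\pi,\qquad e_k=\sup_{\operatorname{Lip}\varphi\le1}\nu_k(\varphi),\qquad v_k=r_k^{3/2},\qquad \Delta_k=|v_{k+1}-v_k|,\qquad z_k=v_ke_k.$$

Note that $v_k|\rho_k-1|\le\Delta_k$ and $z_N=0$.

*Step 1: a Poisson equation.* Let $h(s)=\sum_jp_j\,s/(1+js)$. With $m_j=j+l$,

$$P_\rho h(s)=\sum_jp_j\Big(\frac1{m_j}-\frac{a^2\rho s^2}{m_j(m_js+\rho)}\Big).\tag{8}$$

For $\rho=1$, (3) turns this into
$$P_1h(s)=\bar s-\sum_jp_j\frac{js^2}{1+js}=\bar s-s+h(s).$$
Hence $\mu_k(\mathrm{id})-\bar s=\nu_k(h)-\nu_k(P_1h)$. Moreover $\nu_k(h)=F(\rho_k)+\nu_{k+1}(P_{\rho_k}h)$, where $F(\rho)=\pi(P_\rho h)-\pi(h)$. Since $\nu_N=0$, the sum in the lemma equals

$$\sum_{k<N}r_k^3F(\rho_k)+\sum_{k<N}r_k^3\,\nu_{k+1}\big(P_{\rho_k}h-\rho_k^3P_1h\big)-r_0^3\,\nu_0(P_1h).\tag{9}$$

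*Step 2: the main term.* By (5),
$$F(\rho)=\sum_{i,j}p_ip_j\Big(\frac1{l+i\rho+j}-\frac1{1+i+j}\Big).$$
This function is convex, with $F(1)=0$ and $F'(1)=-3\kappa$, where

$$3\kappa=\sum_{i,j}\frac{p_ip_j(\beta+i)}{(1+i+j)^2},\qquad 0.088\le\frac{p_0^2\beta}3\le\kappa\le\frac13.$$

Therefore $F(\rho)\ge\kappa(1-\rho^3)+\kappa(\rho^3-3\rho+2)$. In the variable $y=\rho^{3/2}$, the last bracket is $y^2-3y^{2/3}+2$. It vanishes together with its derivative at $y=1$. Its second derivative is at least $2$ everywhere and at least $8/3$ on $(0,1]$. Thus

$$r_k^3F(\rho_k)\ge\kappa(r_k^3-r_{k+1}^3)+0.088\Big(1+\tfrac13\mathbf 1_{\rho_k<1}\Big)\Delta_k^2.\tag{10}$$

*Step 3: the distance from $\pi$.* The function $s\mapsto\int|s-s'|\,d\pi(s')$ is convex and is at most $1$ at $s=0$ and at $s=10/7$. Hence $e_k\le1$, and

$$v_ke_{k+1}\le z_{k+1}+\Delta_k\mathbf 1_{\rho_k<1}.\tag{11}$$

If $\varphi$ is 1-Lipschitz, then almost everywhere

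$$|(P_\rho\varphi)'(s)|\le\frac{2a^2s\rho}{l(ls+\rho)}+\frac{a^2s^2\rho}{(ls+\rho)^2}\le\frac{3a^2s\rho}{l(ls+\rho)}\le\frac{3a^2}4\Big(\frac sl+\frac\rho{l^2}\Big)\le0.11.$$

Here we used $4ls\rho\le(ls+\rho)^2$, $s/l\le100/49$, and $l^2\ge4\beta(1-\beta)\rho\ge0.82\rho$. Also, by (5),

$$|\pi(P_\rho\varphi)-\pi(\varphi)|\le\sum_i\frac{p_i(\beta+i)|\rho-1|}{(1+i)(l+i\rho)}\le\Big(\frac\beta{1-\beta}+1-p_0\Big)|\rho-1|\le0.48|\rho-1|.$$

So $e_k\le0.11e_{k+1}+0.48|\rho_k-1|$, and (11) gives $z_k\le0.11z_{k+1}+0.59\Delta_k$. Taking Euclidean norms over $k$,

$$\|z\|\le\tfrac{0.59}{0.89}\|\Delta\|\le\tfrac23\|\Delta\|.\tag{12}$$

*Step 4: the error terms.* Differentiating (8) gives $(P_\rho h)'(s)=-a^2\sum_jp_j\chi_j(\rho)$, where

$$\chi_j(\rho)=\frac\rho{m_j^2}\,\omega(y_j),\qquad y_j=\frac{m_js}\rho,\qquad\omega(y)=1-(1+y)^{-2}.$$

The function $\omega$ is increasing and concave, with $\omega(0)=0$. As $\rho$ grows, $m_j$ increases, $l/m_j$ does not decrease, and $y_j$ decreases. Hence $\chi_j/\rho^3$ is nonincreasing in $\rho$, while $l\chi_j=s\,(l/m_j)\,\omega(y_j)/y_j$ is nondecreasing. It follows that $\chi_j(\rho)$ lies between $\chi_j(1)/l$ and $\rho^3\chi_j(1)$. Since $a^2\chi_j(1)\le a^2\omega(10/7)\le0.037$,

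$$\operatorname{Lip}(P_1h)\le0.037,\qquad\operatorname{Lip}(P_\rho h-\rho^3P_1h)\le0.037\,|\rho^3-1/l|.$$

From $|1-1/l|\le\frac37|\rho-1|$ we get $r_k^3|\rho_k^3-1/l(\rho_k)|\le\Delta_k(v_{k+1}+\frac{10}7v_k)$. Together with (11), this yields

$$r_k^3\big|\nu_{k+1}(P_{\rho_k}h-\rho_k^3P_1h)\big|\le0.09\,\Delta_kz_{k+1}+0.053\,\Delta_k^2\mathbf 1_{\rho_k<1}.\tag{13}$$

*Step 5: conclusion.* We have $\frac43(0.088)-0.053\ge0.064$. By (10), (12) and (13), the quantity (9) is at least

$$\kappa(r_0^3-r_N^3)+(0.064-0.06)\|\Delta\|^2-0.037r_0^3\ge-r_N^3/3.\qquad∎$$

### 4.2 Global Convergence

**Theorem 1.** *Suppose that Assumption 1 holds, that $V_k\subseteq V_{k+1}$ for all $k$, and that $\theta=\sigma/M\in(\theta_\star,0.6]$. Then $f_k$ converges to some $f_\infty\ge\underline f$, and*
$$\sum_{k\ge0}\Big(\delta(\theta)M\|d^k\|^3+\frac\eta5\|d^k\|^2\Big)\le f_0-f_\infty.$$
*If $\sigma>0.6M$, the same holds with $M$ replaced by $\sigma/0.6$ and $\theta=0.6$.*

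*Proof.* Discarding the null steps that are followed by some nonzero step preserves the hypotheses. So either all $r_k$ are positive, or the sequence is constant from the first index with $r_k=0$.

Let $r_0,\dots,r_{N-1}>0$, and take the measures $\mu_k$ of Lemma 3. Integrating Lemma 2 against $\mu_{k+1}$ gives

$$\mu_{k+1}(w_{k+1})\le\mu_k(w_k)+\Big(c-\frac{a^2}2\mu_k(\mathrm{id})\Big)r_k^3-\frac\eta5r_k^2.$$

We sum over $k<N$ and use Lemma 3, $w_N\ge E_N$, $w_0\le f_0$ and $a^2/6\le0.008$. With $\delta=\delta(\theta)>0$, the result is

$$E_N+\sum_{k<N}\Big(\delta r_k^3+\frac\eta5r_k^2\Big)\le f_0+0.008\,r_N^3.\tag{14}$$

This also holds for $N=0$. If $r_N=0$, then $E_N=f_N=f_\infty$ and the proof is complete. Assume from now on that all $r_k$ are positive.

We first show that the steps are bounded. Suppose $r_N\ge r_{N-1}$. Then (14) and Lemma 1 give
$$E_N\le f_0+0.008r_N^3,\qquad f_N\le E_{N-1}+cr_{N-1}^3\le f_0+0.031r_N^3.$$
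Taking $t=2/3$ in (6),

$$\underline f\le\tfrac89E_N+\tfrac19f_N-0.015\,r_N^3\le f_0-0.004\,r_N^3.$$

Thus every $N\ge1$ satisfies $r_N<r_{N-1}$ or $r_N^3\le250(f_0-\underline f)$, so $(r_N)$ is bounded.

Since $E_N\ge f_{N+1}-cr_N^3$, the sum in (14) is at most $f_0-f_{N+1}+0.031r_N^3$. The series therefore converges, and $r_N\to0$. The sequence $(f_k)$ converges because it is bounded below and $f_{k+1}\le f_k+cr_k^3$. Letting $N\to\infty$ proves the estimate. ∎

If the subspace is identified at iteration $K$, the theorem applies from $K$ on.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\varepsilon>0$ and $\eta\le\sqrt{M\varepsilon}$. Then all but at most $\sqrt M(f_0-\underline f)\,\delta(\theta)^{-1}\varepsilon^{-3/2}$ indices $k$ satisfy*
$$\|\nabla_{V_k}f(x^{k+1})\|\le2\varepsilon,\qquad\nabla^2_{V_k}f(x^{k+1})\succeq-3\sqrt{M\varepsilon}\,I.$$

*Proof.* Proposition 1, Assumption 1 and $\sigma\le M$ give

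$$\|\nabla_{V_k}f(x^{k+1})\|\le\eta r_k+Mr_k^2,\qquad\nabla^2_{V_k}f(x^{k+1})\succeq-(\eta+2Mr_k)I.\tag{15}$$

Theorem 1 bounds the number of indices with $r_k>\sqrt{\varepsilon/M}$. ∎

**Corollary 2.** *Under the hypotheses of Theorem 1, let $V_k\equiv V$ and let $(x^k)$ be bounded. If the restriction of $f$ to $x^0+V$ has the KL property, then $\sum_kr_k<\infty$. The limit $\bar x$ satisfies $\nabla_Vf(\bar x)=0$ and $\nabla_V^2f(\bar x)\succeq-\eta I$.*

*Proof.* After a null step the sequence is constant, so we may assume that all $r_k$ are positive. Put $b_k=\eta r_k+r_k^2$ and $T_k=\delta\sum_{j\ge k}r_jb_j$. Theorem 1, started at index $k$, gives $0<T_k\le f_k-f_\infty$.

Let $\phi$ be the KL function associated with the set of cluster points. For large $k$, (15) and the concavity of $\phi$ give $\phi'(T_k)b_{k-1}\ge1$. Hence

$$\phi(T_k)-\phi(T_{k+1})\ge\delta r_k\frac{b_k}{b_{k-1}}\ge\frac\delta4\Big(r_k-\frac{r_{k-1}}2\Big).$$

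The last inequality holds because $r_k\ge r_{k-1}/2$ implies $b_k\ge b_{k-1}/4$. Summation gives $\sum_kr_k<\infty$, and (15) gives the conditions at $\bar x$. ∎

The algorithm of [1] also takes proximal-gradient steps. For the $\ell_0$ penalty on a fixed support, or the $\ell_1$ penalty on a fixed sign pattern, these are gradient steps for the restricted objective. Short steps of this kind do not destroy summability.

**Corollary 3.** *On $x^0+V$, let $f$ be bounded below, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian. Let $V_k\equiv V$ and $\theta=\sigma/M\in(\theta_\star,0.6]$. Replace the update in (1) by*
$$y^k=x^k+d^k,\qquad x^{k+1}=y^k-\alpha\nabla_Vf(y^k).$$
*If $\zeta:=0.3\alpha L+0.01\sqrt{\alpha L}<\delta(\theta)$, then $(\delta(\theta)-\zeta)M\sum_kr_k^3\le f_0-\inf_{x^0+V}f$.*

*Proof.* The hypothesis implies $\alpha L<0.01$. Let $\gamma=\|\nabla_Vf(y^k)\|\le\eta r_k+r_k^2$. For $u\in V$ with $\|u\|\le0.3r_k$,

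$$q_{x^{k+1}}(u)-q_{y^k}(u)\le-\frac\alpha2\gamma^2+0.3\alpha L\gamma r_k+0.045\min\{2L,\alpha\gamma\}r_k^2.$$

The sum of the first and third terms is at most $0.09Lr_k^2$, and also at most $0.045^2\alpha r_k^4/2$. It is therefore bounded by their geometric mean, which is at most $0.01\sqrt{\alpha L}\,r_k^3$.

Hence (7) holds with $c+\zeta$ in place of $c$ and with its last term deleted. Inequality (6) is unchanged, and $c+\zeta<a^2/2\le0.023$. The proofs of Lemma 2 and Theorem 1 now apply with $\delta-\zeta$ in place of $\delta$. ∎

## 5 Sharpness via Periodic Orbits

A *strict cycle* is a periodic run of (1) whose steps have a common length $r>0$ and whose operators $B_k$ are positive definite on $V_k$. By Proposition 1, such a run is determined by its starting point and its subspaces.

It suffices to construct strict cycles with $\eta=0$. Indeed, suppose $f$ has one with constants $(\sigma_0,M_0)$, and let $\sigma/M<\sigma_0/M_0$ and $\eta\ge0$. For $T>0$ define $\lambda$ by $\lambda\sigma_0=\sigma+2\eta/(Tr)$. The points $Tx^k$ form a strict cycle for $\lambda T^3f(\cdot/T)$ with parameters $(\sigma,\eta)$. The new Lipschitz constant is $\lambda M_0$, which is at most $M$ for large $T$. We refer to this as *rescaling*.

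**Theorem 2.** *Let $0<\sigma<\theta_\star M$ and $\eta\ge0$. For some $n$ and some $f$, iteration (1) with $V_k\equiv\mathbb R^n$ has a strict cycle satisfying Assumption 1.*

In the construction, each step opens a nearly flat direction of the model. The direction opened $j$ steps earlier has curvature about $j$ and carries a share of about $p_j$ of the squared step length.

*Proof.* *Step 1: the steps.* Fix $\theta\in(0,1)$ and an odd $J\ge3$. Put $n=2J$ and $a=(1-\theta)/2$. For $0\le j\le n$ let $b_j=\epsilon+\min\{j,n-j\}$, where $\epsilon>0$ is the unique solution of

$$\prod_{j=1}^nb_j=\big(a(1-a)\big)^J.$$

Then $\epsilon\le4^{-J}$, and $\epsilon$ depends continuously on $\theta$. The increments $\alpha_j=b_{j+1}-b_j$ equal $1$ for $j<J$ and $-1$ for $j\ge J$. Define

$$\gamma_{j+1}=\frac{\theta-\alpha_j}{2b_{j+1}}\,\gamma_j,\qquad\gamma_0>0,\qquad\sum_{j<n}\gamma_j^2=1.$$

The factors $(\theta-\alpha_j)/2$ equal $-a$ for $j<J$ and $1-a$ for $j\ge J$. Since $J$ is odd, $\gamma_n=-\gamma_0$. Moreover,

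$$\frac{|\gamma_j|}{\gamma_0}=\prod_{i=1}^j\frac a{i+\epsilon}\le\frac{a^j}{j!}\quad(j\le J),\qquad|\gamma_j|\le|\gamma_J|\quad(J\le j<n).\tag{16}$$

Extend the standard basis $\mathbf e_0,\dots,\mathbf e_{n-1}$ to all integer indices by $\mathbf e_{i+n}=-\mathbf e_i$, and set

$$d^k=\sum_{j<n}\gamma_j\mathbf e_{k-j},\qquad B_k=\sum_{j<n}b_j\,\mathbf e_{k-j}\mathbf e_{k-j}^\top,\qquad A_k=B_{k+1}-B_k.$$

Then $\|d^k\|=1$ and $B_k\succ0$. Also $A_k\mathbf e_{k-j}=\alpha_j\mathbf e_{k-j}$ for $0\le j<n$, so $\|A_k\|=1$. The recursion for $\gamma_j$, together with $b_n=b_0$ and $\gamma_n=-\gamma_0$, gives

$$B_{k+1}d^{k+1}=\tfrac12(\theta I-A_k)d^k.\tag{17}$$

*Step 2: the polygon.* Let $x^0=0$ and $x^{k+1}=x^k+d^k$. Since $d^{k+n}=-d^k$, this sequence has period $2n$. By (16),
$$\sum_{0<j<n}|\gamma_j|\le\Big(e^{1/2}-1+\frac{J\,2^{-J}}{J!}\Big)\gamma_0<\gamma_0.$$
So $d^0,\dots,d^{n-1}$ form a basis, by diagonal dominance. In this basis the points $x^0,\dots,x^{2n-1}$ are distinct vertices of the unit cube, and consecutive ones are joined by edges. They therefore trace a simple closed polygon $\Gamma$.

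*Step 3: derivatives along the polygon.* Put $g^k=-B_kd^k$ and $H^k=B_k-\frac\theta2I$. At $x^k+td^k$, $t\in[0,1]$, prescribe

$$H=H^k+tA_k,\qquad g=g^k+tH^kd^k+\frac{t^2}2A_kd^k,$$
$$f=\Big\langle tg^k+\frac{t^2}2H^kd^k+\frac{t^3}6A_kd^k,\ d^k\Big\rangle.$$

At $t=1$ we have $H=H^{k+1}$, and $g=g^{k+1}$ by (17). The value of $f$ there is

$$D_J(\theta)=\sum_{j<n}\gamma_j^2\Big(\frac{\alpha_j}6-\frac{b_j}2\Big)-\frac\theta4.$$

The prescription is thus consistent at the vertices exactly when $D_J(\theta)=0$.

As $J\to\infty$, (16) shows that the terms with $j\ge J$ are negligible and that $\gamma_j^2\to p_j$ for each $j$. Dominated convergence and (3) give
$$D_J(\theta)\to\frac16-\frac\theta4-\frac12\sum_jjp_j=-\delta(\theta).$$
For large $J$ we therefore have $D_J(\sigma/M)>0>D_J(0.6)$. Fix such a $J$, and by continuity choose $\theta>\sigma/M$ with $D_J(\theta)=0$.

*Step 4: extension.* Along $\Gamma$ we have $df=\langle g,dx\rangle$ and $dg=H\,dx$, and $H$ is 1-Lipschitz in arc length. For two points joined by an arc of length $\ell$, integration bounds the three remainders in Proposition 2 by $\ell$, $\ell^2/2$ and $\ell^3/6$. On a simple closed polygon, the shorter arc is at most a constant multiple of the Euclidean distance. So Proposition 2 extends $f$ to a bounded $C^2$ function.

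By Proposition 1, $(x^k)$ is a strict cycle for this function with constants $(\sigma_0,M_0)=(\theta,1)$. Rescaling completes the proof. ∎

The extension need not preserve the constant $M$ away from $\Gamma$. We next show that imposing $M$ globally changes the threshold very little. Consider

$$f(x)=x_1x_2x_3+\frac{\kappa_1}2(x_1^2+x_2^2)+\frac{\kappa_2}2x_3^2,\qquad\kappa_1,\kappa_2>0.\tag{18}$$

This polynomial is invariant under the orthogonal map $Ux=(-x_2,x_1,-x_3)$, which has order four. The Hessian of $x_1x_2x_3$ is linear in $x$ and traceless, with Frobenius norm $\sqrt2\|x\|$. Its spectral norm is thus at most $2\|x\|/\sqrt3$, so $\nabla^2f$ is globally Lipschitz with constant $M_0=2/\sqrt3$.

To make $f$ bounded below, multiply its cubic term by $\chi(\epsilon\log\|x\|)$. Here $\chi:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $1\le j\le3$, the $j$th derivatives of this factor are $\mathcal O(\epsilon\|x\|^{-j})$. The modified function is therefore smooth and coercive, and its Hessian is $(M_0+\mathcal O(\epsilon))$-Lipschitz. It agrees with (18) on the ball of radius $e^{1/\epsilon}$. We refer to this as *truncation*.

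**Theorem 3.** *Let $0<\sigma\le0.578M$ and $\eta\ge0$. There is a smooth coercive function on $\mathbb R^3$ with globally $M$-Lipschitz Hessian for which (1), with $V_k\equiv\mathbb R^3$, has a strict cycle of period four.*

*Proof.* In (18) take $\kappa_1=157$ and $\kappa_2=6096/13$. Let $\xi=\sqrt{476}$, $x^0=(\xi,21\xi,-221)$ and $x^k=U^kx^0$. Then

$$d^0=(-22\xi,-20\xi,442),\qquad g^0=(-4484\xi,\ 3076\xi,\ -93636),$$

$$B_0:=H^0+262I=\begin{pmatrix}419&-221&21\xi\\-221&419&\xi\\21\xi&\xi&9502/13\end{pmatrix}.$$

Multiplication gives $B_0d^0=-g^0$. The leading $2\times2$ block is positive definite, and its Schur complement is
$$\frac{9502}{13}-\frac{221\cdot476}{144}>0.39.$$
Hence $B_0\succ0$. By symmetry, $(x^k)$ is a strict cycle for $\eta=0$ and $\sigma_0=524/\|d^0\|$. Since $\|d^0\|^2=616148$,

$$\Big(\frac{\sigma_0}{M_0}\Big)^2=\frac{205932}{616148}>0.5781^2.$$

Truncation with small $\epsilon$, followed by rescaling, gives the result. ∎

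## 6 Thresholds without Identification

**Theorem 4.** *Let $\eta\ge0$.*

*(i) Under Assumption 1, $\sum_kr_k^3<\infty$ if $\sigma>2M/3$. The same holds if $\sigma>7M/12$ and $d^k\in V_{k+1}$ for all $k$.*

*(ii) In each case, strict cycles exist for every ratio $\sigma/M$ below the stated constant, even for smooth coercive functions on $\mathbb R^3$ with globally $M$-Lipschitz Hessian.*

*Proof.* (i) The first claim follows from (2). For the second, normalize as in Section 3, with $\theta\in(7/12,0.6]$.

Take $u=-d^k/5$ in (7), multiply by $25$, and add $f_{k+1}\le E_k+cr_k^3$. Since $E_{k+1}\le\psi_{k+1}(u)$ and $\frac12\langle B_kd^k,d^k\rangle=f_k-E_k$, we obtain

$$25E_{k+1}+f_{k+1}\le25E_k+f_k+(26c-5a)r_k^3+\tfrac12\ell_kr_k^2.$$

Young's inequality gives $\ell_kr_k^2\le r_k^3+\frac\beta3(r_{k+1}^3-r_k^3)$. Thus $\Psi_k=25E_k+f_k-\frac\beta6r_k^3$ satisfies

$$\Psi_{k+1}\le\Psi_k-4\Big(\theta-\frac7{12}\Big)r_k^3.$$

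In (6) take $t=1-1/\sqrt{26}\in[0.8,0.81]$. This gives $25E_k+f_k\ge26\underline f+0.18r_k^3$, so $\Psi_k\ge26\underline f$. Summability follows.

(ii) For $0<\lambda<4/3$, take $\kappa_1=2-\lambda$ and $\kappa_2=6-4\lambda$ in (18). Let $x^0=(0,-2,-1)$ and $x^k=U^kx^0$. Then $d^0=(2,2,2)$ and $d^{-1}=(2,-2,-2)$. With $B=\nabla^2f(x^0)+\lambda I$,

$$\nabla f(x^0)+Bd^0=(0,\ 2\lambda-2,\ 2-2\lambda).$$

This vector is orthogonal to $d^{-1}$ and $d^0$. In the basis $(1,0,0),(0,1,1)$ of their span, the quadratic form of $B$ has matrix

$$\begin{pmatrix}2&-3\\-3&8-3\lambda\end{pmatrix}.$$

The matrix is positive definite for $\lambda<7/6$. The value of the form at $(1,1,1)$ is $4-3\lambda$, which is positive for $\lambda<4/3$.

The shift $\lambda$ corresponds to $\sigma_0=2\lambda/\|d^0\|$, that is, to $\sigma_0/M_0=\lambda/2$. So $V_k=\operatorname{span}\{d^{k-1},d^k\}$ gives a strict cycle for every ratio below $7/12$, and $V_k=\mathbb Rd^k$ gives one for every ratio below $2/3$. Choose $\lambda/2$ slightly above $\sigma/M$, truncate and rescale. ∎

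**Remark.** Under Assumption 1, the constant $2/3$ is also sharp for coordinate subspaces. For $\theta<2/3$, let
$$f(x)=\tfrac12\big(\tfrac56-\theta\big)(x_1^2+x_2^2)-\tfrac13x_1x_2(x_1^2-x_2^2),$$
cut off smoothly outside the unit disc. At $(-\frac12,-\frac12)$ we have $\partial_1^2f+\frac\theta2=-\partial_1f=\frac13-\frac\theta2>0$, and $\partial_1^3f=1$ along the bottom edge of $[-\frac12,\frac12]^2$. The polynomial is invariant under quarter turns. Hence alternating coordinate steps with $\sigma=\theta$, $M=1$ and $\eta=0$ circle this square forever.

## 7 Conclusions

For full cubic Newton steps, the factor $2/3$ is necessary when the subspace can change arbitrarily. Once the subspace is fixed, convergence continues past the point where descent can fail, down to $\theta_\star=0.58059\ldots$. No smaller constant works in all dimensions under Assumption 1.

Three points are not settled here. We make no claim at $\sigma=\theta_\star M$ itself. For globally Lipschitz Hessians we only place the threshold in $[0.578,\theta_\star]$. Finally, Corollary 3 covers the alternation of [1] only on a fixed support and for short gradient steps, so the threshold for stepsizes up to $1/L$ remains open.
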